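# Delay in Housing Markets on Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a housing market on a network, invitations travel one edge per round, and an agent who has joined may wait long for her house. Song, Yang and Zhao give mechanisms that are incentive compatible (IC), individually rational (IR) and stable under complete components (stable-cc), and they leave distributed execution as future work. We ask how far the waiting time can fall if each agent's closed neighborhood may contain a blocking complete component with probability $\varepsilon$.

We determine the optimal worst-case delay of IR mechanisms up to constant factors, for undirected networks with $n$ agents, one initial agent, and $n^{-1/3}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. Under IC it is $\Theta(n)$. The lower bound holds even if stability is required only when the initial agent knows every participant. Under ex post IC it is $\Theta(1/\varepsilon)$ with a trusted center, and $\Theta(\varepsilon^{-1}\log n)$ for faithfully executed distributed protocols. The last lower bound holds at maximum degree four, with shared randomness and without any incentive requirement.

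## 1 Introduction

A housing market on a network begins with a few agents and grows by invitation [7]. Since an invitee may compete with her inviter, a mechanism has to make inviting safe. Song, Yang and Zhao [16] study which forms of stability and optimality survive this requirement. Their stability notion, stable-cc, says that no group of mutual neighbors can improve by exchanging its own houses. Their mechanisms Swap With Neighbors (SWN) and Leave and Share satisfy it together with IC and IR.

These mechanisms take the complete report profile as input, and collecting it can take $n-1$ rounds of invitations. We call the time between an agent's joining and her learning her house the *delay*. Exact stability forces linear delay already on a path, as in two-sided matching [5]. A platform would therefore like to set a deadline. It would keep stability when everybody arrives quickly and give up a little when invitations take long.

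We show that IC rules this out. Suppose that an IC and IR mechanism is stable-cc merely on networks where the initial agent knows every participant. On those networks, truthful invitations end after one round. Nevertheless, on some report profile the mechanism must keep an agent waiting for $\lfloor n/2\rfloor-1$ rounds.

The obstacle disappears if truthfulness only has to be a best response to truthful agents (ex post IC). Friendship is symmetric in [16], so a hidden neighbor who joins by another route reveals that she was hidden. If she does not join soon, she is too far away for the hiding to help. This gives mechanisms whose delay is independent of $n$.

Removing the trusted center, a direction proposed in [16], has a separate cost. In two-sided markets, almost stable matchings can be found in constantly many rounds [2, 5]. In housing markets, pairs and triangles already force logarithmically many.

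We make three contributions, summarized in Table 1.

- We prove that IC and IR force linear delay, even if stable-cc is required only on networks of depth one and only with a fixed probability above $2/3$ (Theorem 4.3).
- We prove an $\Omega(\varepsilon^{-1}\log n)$ lower bound for IR distributed mechanisms in which each pair and triangle blocks with probability at most $\varepsilon$, in the range of Table 1 (Theorem 4.5).
- We give two ex post IC mechanisms whose delays are optimal up to constant factors in that range (Theorems 5.3 and 5.4).

**Table 1.** Optimal delay of IR and $\varepsilon$-stable-cc mechanisms (Definition 3.3), with one initial agent and $n^{-1/3}\le\varepsilon\le\varepsilon_0$. SWN gives the upper bounds in the first row.

| Incentive requirement | Trusted center | Distributed |
|---|---|---|
| IC | $\Theta(n)$ | $\Theta(n)$ |
| Ex post IC | $\Theta(1/\varepsilon)$ | $\Theta(\varepsilon^{-1}\log n)$ |
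| None | $\Theta(1/\varepsilon)$ | $\Theta(\varepsilon^{-1}\log n)$ |

## 2 Related Work

Kawasaki et al. [7] study invitation incentives in the housing market of Shapley and Scarf [14]. Yang et al. [17] and Song et al. [16] develop stable-cc and mechanisms that satisfy it on general networks. Their impossibility results concern which coalitions can be protected. Ours concern the time needed to protect them. Ex post equilibrium is a standard requirement in distributed implementation [10].

The closest distributed results are for two-sided matching. Floréen et al. [5] compute almost stable matchings in constant time on bounded-degree graphs. Chang and Chatterjee [2] obtain constant-round algorithms using shared randomness, and prove an $\Omega(1/\varepsilon)$ lower bound. Theorem 4.2 is the analogue of that bound and is included for completeness. Theorem 4.5 shows that the constant-round algorithms have no counterpart for stable-cc, even when bounded degree and shared randomness are both available. Zheng and Garg [20] study parallel and distributed computation of the exact core of a housing market.

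Several of our tools are known. Rings in which everyone prefers her successor to her predecessor appear in Roth's impossibility theorem [12] and in the work of Ekici and Yenmez [3]. Lemma 4.4 applies the overlap gap method of Gamarnik and Sudan [6] to an expanding linear system [15]. Related lower bounds for constraint satisfaction appear in [4, 18, 19]. Our mechanisms use the layer shifting of Baker [1] and the exponential shifts of Miller, Peng and Xu [9].

## 3 The Model

We use the model of [16] and add time and randomness. There is an undirected network $G=(N,E)$ with $n$ agents and a set $N_0$ of initial agents. Agent $i$ owns a house $h_i$. Her type $\theta_i=(\succ_i,r_i)$ consists of a strict preference over houses and her set of neighbors. She reports $\theta_i'=(\succ_i',r_i')$ with $r_i'\subseteq r_i$, and she *hides* the agents in $r_i\setminus r_i'$. We describe a preference by listing the houses that the agent *accepts*, that is, ranks above her own. An agent is *idle* if she accepts none.

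The agents of $N_0$ join in round $0$. When an agent joins in round $t$, everyone she reports joins by round $t+1$. Thus the joining time $d(i)$ is the distance from $N_0$ to $i$ along reported edges. Agent $i$ is *qualified* if $d(i)<\infty$. The *depth* of a network is the largest finite joining time under truthful reports.

A mechanism $\pi$ maps the reports and a public random seed to an allocation. Unqualified agents keep their houses, and their reports have no effect. An allocation splits into *trading cycles*, in which each agent receives the house of the next.

**Definition 3.1 (IR).** A mechanism is IR if $\pi_i(\theta')\succeq_i' h_i$ for every seed, report profile $\theta'$ and agent $i$.

**Definition 3.2 (IC and ex post IC).** A mechanism is IC if, for every true profile $\theta$, every report profile $\theta'$ feasible at $\theta$, every agent $i$ and every house $h$,
$$\Pr[\pi_i(\theta_i,\theta'_{-i})\succeq_i h]\ \ge\ \Pr[\pi_i(\theta_i',\theta'_{-i})\succeq_i h].$$
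It is *ex post IC* if this holds whenever $\theta'_{-i}=\theta_{-i}$.

For a deterministic mechanism, IC says that truthfulness is a dominant strategy.

A *complete component* is a set of qualified agents who are pairwise neighbors. It *blocks* an allocation if its members can redistribute their own houses so that all are weakly better off and at least one is strictly better off. An allocation is *stable-cc* if no complete component blocks it. We relax this requirement one neighborhood at a time.

**Definition 3.3 ($\varepsilon$-stable-cc).** A mechanism is $\varepsilon$-stable-cc if, for every truthful profile and every qualified agent $i$, the probability that some complete component inside $r_i\cup\{i\}$ blocks is at most $\varepsilon$.

**Definition 3.4 (Delay).** A mechanism has delay $T$ if, for every seed and report profile, the house of each qualified agent $i$ is determined by the reports of the agents $j$ with $d(j)\le d(i)+T$.

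This definition allows a trusted center that sees each report as soon as its author joins.

**Definition 3.5 (Distributed mechanism).** In a distributed mechanism, each agent initially knows $N$, $N_0$, the seed and her own report. From the round in which she joins, she may send messages to the agents she reports and to those who have written to her. Messages have unlimited size and take one round. The mechanism has delay $T$ if each qualified agent $i$ outputs her house by round $d(i)+T$.

Only the reports are strategic, and the protocol itself is executed faithfully. A distributed mechanism with delay $T$ satisfies Definition 3.4. It also has the following *locality property*. Fix the seed and truthful neighbor reports. Then $\pi_i$ is unaffected by changing the preferences of any set of agents $j$ with $d(j)+\operatorname{dist}_G(j,i)>d(i)+T$.

SWN is IC, IR and stable-cc [16]. It has a distributed execution with delay $O(n)$: wait until round $n$, flood all reports, and compute the outcome locally.

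## 4 The Boundaries

We first record the bound that comes from a path. We then prove the lower bounds for IC mechanisms and for distributed mechanisms. Throughout this section there is one initial agent, and agents not used in a construction are isolated.

### 4.1 A Bound from Paths

**Lemma 4.1.** *Let $i$ and $j$ be qualified neighbors, where $i$ ranks $h_j$ first. Suppose that $j$ either ranks $h_i$ first, or ranks it second and does not receive her first choice. If $\{i,j\}$ does not block, then $i$ and $j$ swap.*

*Proof.* Both weakly prefer the swap to their allocation. If they do not swap, one of them strictly prefers it. ∎

**Theorem 4.2.** *Every IR and $\varepsilon$-stable-cc mechanism has delay at least $\min\{n-1,\,1/\varepsilon-2\}$.*

*Proof.* Suppose the delay is $T\le n-2$. Put $k=T+1$ and take the path $0,1,\dots,k$ with initial agent $0$. Agent $0$ accepts only $h_1$, and each agent $0<j<k$ has the list $h_{j+1}\succ h_{j-1}$. In one profile agent $k$ accepts only $h_{k-1}$. In another she is idle.

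If no pair blocks, Lemma 4.1 forces the swaps $\{k-1,k\},\{k-3,k-2\},\dots$ in the first profile and $\{k-2,k-1\},\{k-4,k-3\},\dots$ in the second. Agent $0$ would then receive $h_1$ in exactly one profile. But for each seed she receives the same house in both, so one of the two allocations is blocked. The edges are covered by $\lceil k/2\rceil$ closed neighborhoods. Hence $1\le 2\lceil k/2\rceil\varepsilon\le(T+2)\varepsilon$. ∎

### 4.2 Incentive Compatibility Forces Linear Delay

In the next construction, an agent $x$ trades along a long ring, which leaves the initial agent $s$ without a partner. If $s$ hides the rest of the ring, the mechanism cannot see all of it in time. It must still give $x$ a trade, and the only one it can safely give involves $s$.

**Theorem 4.3.** *Let $n\ge6$ and $\varepsilon<1/3$. Suppose that an IC and IR mechanism returns a stable-cc allocation with probability at least $1-\varepsilon$ on every truthful profile of depth one. Then its delay is at least $\lfloor n/2\rfloor-1$. In particular, this holds for every IC, IR and $\varepsilon$-stable-cc mechanism.*

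*Proof.* Let $L=2\lfloor n/2\rfloor-2$, which is even, and suppose the delay is $T<L/2$. Take a ring $x,y_1,\dots,y_L,x$ and an initial agent $s$ adjacent to the whole ring. This network has depth one. Let $\theta$ be the profile in Table 2.

**Table 2.** The preferences in $\theta$.

| Agent | Accepted houses |
|---|---|
| $s$ | $h_x$ |
| $x$ | $h_{y_1}\succ h_s$ |
| $y_1$ | $h_{y_2}\succ h_s$ |
| $y_j$, $1<j<L$ | $h_{y_{j+1}}\succ h_{y_{j-1}}$ |
| $y_L$ | $h_x\succ h_{y_{L-1}}$ |

**Step 1: at $\theta$, agent $x$ receives $h_{y_1}$ with probability at least $1-\varepsilon$.** Let $\hat\theta$ be the profile in which $x$ has the list $h_{y_1}\succ h_{y_L}$ instead. Consider a stable-cc allocation for $\hat\theta$, and suppose that $x$ does not receive $h_{y_1}$.

By Lemma 4.1, $x$ swaps with $y_L$. Then $y_{L-1}$ misses her first choice, so she swaps with $y_{L-2}$. Since $L$ is even, repeating this argument ends with the swap $\{y_2,y_3\}$. Thus $y_1$ misses her first choice. Now the triangle $\{s,x,y_1\}$ blocks by giving $h_x$ to $s$, $h_{y_1}$ to $x$ and $h_s$ to $y_1$, a contradiction.

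Hence $x$ receives $h_{y_1}$ with probability at least $1-\varepsilon$ at $\hat\theta$. This house is her first choice at $\theta$, so IC gives the claim.

**Step 2: at $\theta$, agent $s$ receives $h_x$ with probability at most $2\varepsilon$.** Suppose a stable-cc allocation gives $h_x$ to $s$. Then $y_L$ misses her first choice, and Lemma 4.1 forces the swaps $\{y_{L-1},y_L\},\dots,\{y_1,y_2\}$. So $x$ does not receive $h_{y_1}$. Therefore, whenever $s$ receives $h_x$, either the allocation is not stable-cc or $x$ misses $h_{y_1}$. Each event has probability at most $\varepsilon$.

**Step 3: by inviting only $x$, agent $s$ receives $h_x$ with probability at least $1-\varepsilon$.** Let $\theta'$ be the profile in which $s$ reports only $x$ and everyone else is truthful.

If $x$ also reported only $s$, no other agent would qualify. The outcome would be that of a truthful profile whose only edge is $\{s,x\}$, where the swap is the only stable-cc allocation. By IC for $x$, she therefore trades at $\theta'$ with probability at least $1-\varepsilon$.

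Fix a seed for which $x$ trades at $\theta'$. Here $d(s)=0$, $d(x)=1$ and $d(y_{L/2})=1+L/2>1+T$. So making $y_{L/2}$ idle changes neither the house of $s$ nor the house of $x$. By IR, a trading cycle that contains $x$ but not $s$ must run through $y_1,y_2,\dots,y_L$. This is impossible once $y_{L/2}$ is idle. Hence $s$ trades and receives $h_x$, both in the modified profile and at $\theta'$.

IC for $s$ now gives $1-\varepsilon\le2\varepsilon$, which contradicts $\varepsilon<1/3$. For the last sentence of the theorem, note that at depth one every complete component lies in the closed neighborhood of the initial agent. ∎

The proof goes beyond ex post IC only once, when it requires $x$ to remain truthful after $s$ has hidden the ring.

### 4.3 Distributed Execution Forces Logarithmic Delay

We build a market whose nearly stable allocations solve most equations of a linear system, and we choose a system that cannot be solved locally.

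For permutations $p,q$ of $[m]$, define a linear map $A$ on $\mathbb F_2^m$ by
$$(Az)_v=z_v+z_{p(v)}+z_{q(v)}.$$
Let $\Lambda$ be the 4-regular multigraph with edges $\{v,p(v)\}$ and $\{v,q(v)\}$ for $v\in[m]$. Put $\rho=\lfloor\frac14\log_3m\rfloor$. A vertex is *tree-like* if its ball of radius $\rho$ in $\Lambda$ induces a tree. We write $|z|$ for the number of ones in $z$.

**Lemma 4.4.** *There is a constant $\delta>0$ such that, for all large $m$, some permutations $p,q$ have the following properties.*

*(a) All but at most $m^{3/4}$ vertices are tree-like.*

*(b) Let $f:\mathbb F_2^m\to\mathbb F_2^m$ be such that each $f(c)_v$ depends only on the entries of $c$ within distance $\rho-1$ of $v$. Then $\mathbb E\,|Af(c)+c|>\delta m$ for uniformly random $c$.*

The proof is in Appendix A.

**Theorem 4.5.** *There are constants $\varepsilon_0,\gamma>0$ such that the following holds for all large $n$ and all $n^{-1/3}\le\varepsilon\le\varepsilon_0$. Consider an IR distributed mechanism. Suppose that, on every truthful profile of maximum degree at most four, each complete component of at most three agents blocks with probability at most $\varepsilon$. Then its delay is at least $\gamma\varepsilon^{-1}\log n$.*

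*Proof.* **The circuit.** We call the vertices of a directed graph *gates*. An *inverter* is a gate with one incoming and one outgoing arc. Fix an acyclic directed graph $\Phi$, without parallel arcs, with the following properties.

1. It has three sources and one sink, each meeting exactly one arc. Every gate meets at most three arcs.
2. Every arc has an inverter as an endpoint.
3. If the sources carry bits and every other gate carries the NOR of its in-neighbors, then the sink carries the sum of the three bits modulo 2.

To obtain $\Phi$, write parity as a formula in NOT and binary NOR that ends with two NOT gates. Copy a bit, when needed, by an inverter followed by a gate with one input and two outputs. Finally, subdivide every arc by two inverters.

Let $\kappa$ be four plus the number of gates of $\Phi$. Put
$$\varepsilon_0=\frac{\delta}{2\kappa},\qquad \ell=\lfloor\varepsilon_0/\varepsilon\rfloor,\qquad m=\lceil n^{1/4}\rceil,$$
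and take $p,q$ from Lemma 4.4.

For each $v\in[m]$, take a copy $\Phi_v$ with sink $o_v$. Its first source is the *switch* of $v$. Its other two sources are fed from $o_{p(v)}$ and $o_{q(v)}$ by directed paths of $2\ell$ arcs, called *cables*. *Module $v$* consists of the gates of $\Phi_v$ and the inner gates of these two cables. It has at most $\kappa\ell$ gates. The cables correspond to the edges of $\Lambda$, and every gate still meets at most three arcs.

**The market.** Each arc is an agent, and she is a *member* of its two endpoints. Each switch has one further member, its *operator*. Two of these agents are neighbors if they are members of a common gate. Thus each gate is a complete component of two or three agents. The *agents of a module* are the members of its gates.

Order the members of each gate $g$ cyclically, and let $g(e)$ be the member after $e$. Gate $g$ *fires* if each member $e$ receives $h_{g(e)}$. The agent $e$ on an arc from $g$ to $g'$ has the list
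$$h_{g(e)}\succ h_{g'(e)}.$$
Given $c\in\mathbb F_2^m$, the operator of $v$ is idle if $c_v=0$. If $c_v=1$, she accepts only the house of the other member of her switch. Call this profile $\theta^c$.

Attach to each of these agents a private path of $\ell\rho$ idle agents. Attach the far ends of the paths to distinct leaves of a complete binary tree of idle agents, whose root is the initial agent. All agents of all modules then join in the same round. The maximum degree is at most four. The construction uses $O(m\ell^2\rho)=O(n^{11/12}\log n)$ agents, which is at most $n$ for large $n$.

Suppose the delay is $T<\ell(\rho-2)$. Consider two modules at distance at least $\rho$ in $\Lambda$. A path between their agents crosses either a whole private path or at least $\rho-2$ whole cables, so it is longer than $T$. The locality property gives:

> $(\ast)$ For a fixed seed, the houses received by the agents of a module are unaffected by the preferences of the agents of modules at distance at least $\rho$ from it.

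Fix a seed. Let $f(c)_v=1$ if $o_v$ fires at $\theta^c$, and $f(c)_v=0$ otherwise. By $(\ast)$, $f$ satisfies the hypothesis of Lemma 4.4(b).

Call $v$ *good* for $c$ if it is tree-like and no gate of module $v$ blocks at $\theta^c$. We show in two steps that every good $v$ satisfies $(Af(c))_v=c_v$.

**Step 1: each agent of a good module $v$ keeps her house or belongs to a gate that fires.** Let $\theta^\circ$ be obtained from $\theta^c$ by making idle all agents of modules at distance more than $\rho$ from $v$. By $(\ast)$, the agents of module $v$ and of the adjacent modules receive the same houses in both profiles.

Let $Z$ be a nontrivial trading cycle at $\theta^\circ$ that contains an agent of module $v$. By IR, every step of $Z$ goes from some agent $e$ to $g(e)$ for a gate $g$. Label that step by $g$. If all labels agree, then that gate fires. It lies in module $v$ or an adjacent module, so it also fires at $\theta^c$, as required.

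Otherwise, the agents at which the label changes are distinct arcs that form a closed trail of gates, ignoring directions. Each gate meets at most three arcs, so the trail is a cycle. The agents of $Z$ are not idle, so this cycle stays in the modules within distance $\rho$ of $v$. These induce a tree in $\Lambda$. Hence the cycle uses no cable and lies in one copy of $\Phi$. By property 1, it avoids the sources and the sink of that copy. All agents of $Z$ are therefore arcs of that copy, which must be $\Phi_v$. So $Z$ is also a trading cycle at $\theta^c$.

Since $\Phi$ is acyclic, the cycle of gates traverses some arc forward. By property 2, it passes through an inverter from its incoming arc $e$ to its outgoing arc $e'$. This means that $e$ receives $h_{e'}$, while $e'$ receives her second choice. The first choice of $e'$ is $h_e$, so the inverter $\{e,e'\}$ blocks. This contradicts the goodness of $v$.

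**Step 2: a good module computes correctly.** By IR and Lemma 4.1, its switch fires exactly when $c_v=1$. Let $g$ be any other gate of the module.

If an in-neighbor of $g$ fires, their common member receives her first choice, so $g$ does not fire. Now suppose that neither $g$ nor any in-neighbor fires. By Step 1, the members on incoming arcs keep their houses, and those on outgoing arcs receive at best their second choices. All of them gain by firing $g$, so $g$ blocks, a contradiction.

Thus $g$ fires exactly when none of its in-neighbors does. Each cable performs an even number of negations. Property 3 gives $f(c)_v=f(c)_{p(v)}+f(c)_{q(v)}+c_v$, that is, $(Af(c))_v=c_v$.

**Conclusion.** Each gate blocks with probability at most $\varepsilon$. Averaging over the seed and a uniform $c$,
$$\mathbb E\,|Af(c)+c|\le m^{3/4}+\kappa\ell\varepsilon m\le\delta m.$$
Some seed attains this bound, contrary to Lemma 4.4(b). Hence $T\ge\ell(\rho-2)=\Omega(\varepsilon^{-1}\log n)$. ∎

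## 5 The Mechanisms

We now give two mechanisms that match Theorems 4.2 and 4.5. They work for any set of initial agents and any $0<\varepsilon<1$.

Both use SWN as a subroutine. *SWN on a set $C$* is Top Trading Cycles on $C$, after each member's reported list is restricted to the houses of her reported neighbors in $C$. We use three facts about Top Trading Cycles under strict preferences.

- **(F1)** It is IR, and no coalition blocks its outcome [13].
- **(F2)** No agent gains by misreporting her preference [11].
- **(F3)** If the agents of $C'\subseteq C$ accept only houses of $C'$, then running it on $C'$ or on $C$ gives them the same houses. This holds because their pointers never leave $C'$.

### 5.1 Batch and Check

The mechanism groups agents by joining time. Before a group trades, it waits to see whether a later arrival exposes a member who hid a neighbor.

> **Batch and Check (BC), with integer width $W\ge1$**
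>
> 1. Draw $\sigma$ uniformly from $\{0,\dots,W-1\}$. Divide the rounds into *windows*, starting a new one at round $0$ and at every round congruent to $\sigma$ modulo $W$. A *batch* consists of the agents who join in one window.
> 2. For the batch with window $[a,b]$, wait until round $a+2W$. A member $i$ is *exposed* if some agent who has joined by then reports $i$ but is not reported by $i$.
> 3. Exposed members keep their houses. Run SWN on the remaining members of the batch.

The next lemma shows that an agent who escapes exposure can remove only parts of her batch that are attached to the rest through her alone.

**Lemma 5.1.** *Fix the seed. Let $i$ be qualified, and let $B$ be her batch under truthful reports, with window $[a,b]$. Suppose that $i$ alone misreports and is not exposed, and let $B'$ be her new batch. Then:*

*(a) $B'\subseteq B$, and the members of $B'$ keep their joining times;*

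*(b) every agent of $B\setminus B'$ has truthful joining time greater than $a$;*

*(c) every edge between $B'$ and $B\setminus B'$ joins $i$ to a neighbor she hides.*

*Proof.* Let $d$ and $d'$ be the joining times before and after the misreport. Then $d'\ge d$ and $d'(i)=d(i)$, so $B'$ also has window $[a,b]$.

Take any $u$ with $d(u)\le b$ and $d'(u)>d(u)$. A shortest true path from $N_0$ to $u$ steps from $i$ to a hidden neighbor $z$. Hence $d(u)>d(i)\ge a$. The part of this path from $z$ to $u$ avoids $i$ and has fewer than $W$ edges. Its agents are truthful and the network is undirected, so invitations also travel along it backward. Thus $d'(z)\le d'(u)+W$. Since $z$ reports $i$ and $i$ is not exposed, $d'(z)>a+2W$. It follows that $d'(u)>a+W\ge b+1$.

So every agent with $d(u)\le b$ either keeps her joining time, or satisfies $d(u)>a$ and $d'(u)>b+1$. This proves (a) and (b). It also shows that nobody in $B'$ reports an agent of $B\setminus B'$, which proves (c). ∎

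**Theorem 5.2.** *For every $W$ and every seed, BC is IR and ex post IC. For any fixed neighbor reports, reporting one's true preference is a dominant strategy.*

*Proof.* IR follows from (F1). Batches and exposure do not depend on preferences, so the last claim follows from (F2).

Suppose that a qualified agent $i$ alone misreports. Truthful agents are never exposed. If $i$ is exposed, she keeps her house and does not gain. Otherwise she receives her outcome under SWN on $B'$. By Lemma 5.1 and (F3), this equals her outcome under SWN on $B$ with the same misreport. On the fixed set $B$, her misreport only changes the list of neighbors' houses that she submits to Top Trading Cycles. By (F1) and (F2), she does not gain. ∎

**Theorem 5.3.** *BC has delay $2W$. With $W=\lceil2/\varepsilon\rceil$, it is $\varepsilon$-stable-cc. With $W=D+1$ and $\sigma$ fixed to $0$, it is deterministic and is stable-cc on every network of depth at most $D$.*

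*Proof.* The delay bound is immediate. Under truthful reports nobody is exposed. If a complete component inside a batch blocked, each member would receive her own house or a neighbor's house that she accepts. The component would then block under the restricted lists too, contrary to (F1).

The agents of $r_i\cup\{i\}$ join between rounds $d(i)-1$ and $d(i)+1$. They are therefore in one batch with probability at least $1-2/W$. For the last claim, all qualified agents are in the first batch. ∎

Taking $D=1$ gives a direct comparison with Theorem 4.3. Stability on all networks of depth one is achievable with delay $4$ under ex post IC, but needs delay $\lfloor n/2\rfloor-1$ under IC.

### 5.2 Distributed Batch and Check

A batch can have large diameter, so without a center we split it into clusters. The splitting must not create a new reason to hide a neighbor. We therefore let only the earliest members of a batch lead clusters. By Lemma 5.1(b), no member can remove them without being exposed.

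Put $W=\lceil6/\varepsilon\rceil$, $\beta=\varepsilon/6$ and $M=\lceil\beta^{-1}\ln(3n/\varepsilon)\rceil$.

> **Distributed Batch and Check (DBC)**
>
> 1. Form the batches and determine the exposed agents as in BC.
> 2. For every $j\in N$, the seed supplies an independent exponential variable $X_j$ of rate $\beta$. Let $\lambda_j=\min\{X_j,M\}$.
> 3. For a batch with window $[a,b]$, let $\Gamma$ be the graph on its members in which two are adjacent if either reports the other. Its *leaders* are the members who joined in round $a$.
> 4. Assign each member $u$ to the leader $j$ with the largest *score* $\lambda_j-\operatorname{dist}_\Gamma(j,u)$, breaking ties by index. The members assigned to one leader form a *cluster*.
> 5. Exposed members keep their houses. Run SWN on the remaining members of each cluster.

**Theorem 5.4.** *For every seed, DBC is IR and ex post IC. It is $\varepsilon$-stable-cc and has a distributed execution with delay $O(\varepsilon^{-1}\log(n/\varepsilon))$.*

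*Proof.* **Incentives.** IR follows from (F1). As in Theorem 5.2, it suffices to consider a single misreporting agent $i$ who is not exposed. By Lemma 5.1, $B$ and $B'$ have the same leaders. Their graphs $\Gamma$ are the induced subgraphs $G[B]$ and $G[B']$.

A path in $G[B]$ can leave or enter $B'$ only at $i$. So distances between members of $B'$ agree in the two graphs, and these members keep their leaders. If $C$ is the truthful cluster of $i$, her new cluster is therefore $C\cap B'$. Nobody in it reports an agent of $C\setminus B'$. By (F3), her house is the one that SWN on $C$ gives her under the misreport. By (F1) and (F2), she does not gain.

**Stability.** As in Theorem 5.3, no complete component inside a cluster blocks. It remains to bound the probability that $r_i\cup\{i\}$ is split. It meets two batches with probability at most $2/W\le\varepsilon/3$. Some $X_j$ exceeds $M$ with probability at most $ne^{-\beta M}\le\varepsilon/3$.

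Now fix a batch containing $r_i\cup\{i\}$, and compute the scores with $X_j$ in place of $\lambda_j$. Moving from $i$ to a neighbor changes each finite score by at most one. So the neighborhood stays together if the best score at $i$ exceeds all others by more than two.

For every real $t$, we have $\Pr[X_j>t+2]\ge e^{-2\beta}\Pr[X_j>t]$. Conditioning on the other variables, leader $j$ wins by more than two with at least $e^{-2\beta}$ times her probability of winning. Summing over the leaders, such a margin occurs with probability at least $e^{-2\beta}\ge1-\varepsilon/3$. The three failure probabilities sum to at most $\varepsilon$.

**Delay.** Let invitations and replies carry the sender's joining time. By round $a+2W+2$, every member knows her neighbors in $\Gamma$ and whether she is exposed.

Following her inviters backward, each member reaches a leader in fewer than $W$ steps. That leader has score greater than $-W$. Every leader at distance more than $R=W+M$ has score less than $-W$. Hence a member's leader is determined by, and lies in, her ball of radius $R$. Her cluster lies within distance $2R$. After $3R+1$ rounds of flooding in $\Gamma$, she knows her cluster, its reports and its exposed members, and can compute her house. The delay is at most $2W+3R+3$. ∎

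## 6 Conclusion

We determined the optimal delay of IR and $\varepsilon$-stable-cc mechanisms, up to constant factors, in the range of Table 1. Under dominant-strategy invitation incentives, no such mechanism improves on the worst-case delay of SWN by more than a constant factor. Ex post IC costs only a constant factor over having no incentives, and removing the center costs a factor of $\Theta(\log n)$.

Theorem 4.3 uses an agent of high degree and the stability of her whole neighborhood. We do not know the optimal delay under IC when degrees are bounded, when each complete component is protected only separately, or when $\varepsilon\ge1/3$. Another open question is whether the guarantees of DBC can be kept when agents may alter the messages they relay.

## A Formal Proof of Lemma 4.4

Choose $p$ and $q$ independently and uniformly. Put $K=2\cdot3^\rho\le2m^{1/4}$. Every ball of radius $\rho$ in $\Lambda$ has at most $K$ vertices.

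**Most vertices are tree-like.** Explore the ball around $v$ by revealing the four edges at each of its vertices. There are at most $4K$ revelations. Each new edge reaches a previously seen vertex with probability at most $(4K+1)/(m-4K)$. If this never happens, $v$ is tree-like. So the expected number of vertices that are not tree-like is $O(K^2)=O(\sqrt m)$. By Markov's inequality, (a) holds with probability $1-o(1)$.

**Expansion.** Call $(Az)_v$ *equation $v$*, with variables $v$, $p(v)$ and $q(v)$. For a set $S$ of $k$ variables, let $J(S)=S\cup p^{-1}(S)\cup q^{-1}(S)$ be the set of equations in which they occur.

If $|J(S)|\le7k/4$, there is a set $U$ of size $\lfloor3k/4\rfloor$ such that $S\cup U$ contains both $p^{-1}(S)$ and $q^{-1}(S)$. The probability that some such $S$ and $U$ exist is at most
$$\Big(\frac{em}{k}\Big)^{k}\Big(\frac{4em}{3k}\Big)^{3k/4}\Big(\frac{7k}{4m}\Big)^{2k}=\Big(C_0\,(k/m)^{1/4}\Big)^k$$
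for an absolute constant $C_0$. Fix $0<\alpha\le1/4$ with $C_0\alpha^{1/4}\le1/2$. The sum of these bounds over $\alpha m/2\le k\le\alpha m$ is $o(1)$. We may therefore fix $p,q$ satisfying (a) such that $|J(S)|>7|S|/4$ for all $S$ in this size range.

The variables of $S$ occur $3|S|$ times in total, counted with multiplicity. So at least $2|J(S)|-3|S|\ge|S|/2$ equations contain exactly one occurrence. Taking $S$ to be the support of a vector $u$, we obtain
$$\alpha m/2\le|u|\le\alpha m\quad\Longrightarrow\quad|Au|\ge\alpha m/4.\tag{1}$$

**A local solver would recover most of $z$ from $Az$.** Put $\delta=\alpha/20$. Let $f$ be as in (b), and suppose that $\mathbb E\,|Af(c)+c|\le\delta m$.

Changing one entry of $c$ changes at most $K$ entries of $f(c)$. It thus changes $|Af(c)+c|$ by at most $3K+1\le4K$. McDiarmid's inequality [8] says that a function of $m$ independent variables, each affecting it by at most $\Delta$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(m\Delta^2))$. Hence
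$$\Pr\big[\,|Af(c)+c|>2\delta m\,\big]\le\exp(-\delta^2\sqrt m/32).\tag{2}$$

Take independent uniform $c,z\in\mathbb F_2^m$. For $0\le t\le m$, let $z^t$ agree with $z$ in the first $t$ entries and be zero elsewhere. Define
$$c^t=c+Az^t,\qquad u^t=f(c^t)+f(c)+z^t.$$
Each $c^t$ is uniform, and
$$Au^t=\big(Af(c^t)+c^t\big)+\big(Af(c)+c\big).$$
By (2) and a union bound, with probability $1-o(1)$ we have $|Au^t|\le4\delta m<\alpha m/4$ for all $t$. On that event, (1) shows that no $|u^t|$ lies in $[\alpha m/2,\alpha m]$.

Now $u^0=0$, and consecutive vectors $u^t$ differ in at most $3K+1<\alpha m/2$ entries. The weight cannot jump over this interval, so $|u^m|<\alpha m/2$ on that event. Therefore
$$\mathbb E\,|u^m|\le(1/8+o(1))\,m.\tag{3}$$

**Local recovery is impossible.** Let $v$ be tree-like. Consider the incidence graph between the equations within distance $\rho-1$ of $v$ and their variables. Contracting the edge between equation $j$ and variable $j$, for each of these equations, gives a subgraph of the tree around $v$. So the incidence graph is a forest.

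Root the component of variable $v$ at that variable, and set $w_v=1$. Each equation in the component has one parent variable and two child variables. Give one child the value of the parent and the other child the value $0$. Set all remaining entries of $w$ to $0$. Then $Aw$ vanishes within distance $\rho-1$ of $v$.

Replacing $z$ by $z+w$ preserves the distribution of $(c,z)$. It leaves $f(c+Az)_v$ and $f(c)_v$ unchanged and flips $z_v$. Hence $u^m_v=1$ with probability exactly $1/2$. By (a), $\mathbb E\,|u^m|\ge(m-m^{3/4})/2$, which contradicts (3) for large $m$. This proves (b). ∎
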